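# The Exact Worst Case of Chi-squared Dependence Trees for Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best dependence tree for a discrete distribution is a maximum spanning tree for mutual information. Valiveti and Oommen proposed cheaper chi-squared weights, and proved them optimal for binary features with common marginals and non-positive correlations. We extend their theorem to a class of binary distributions with non-empty interior, and then determine the exact worst case in general. For arbitrarily dependent binary features with means in $[q,1-q]$, the chi-squared tree retains at least an explicit fraction $\mathcal E(q)$ of the total mutual information of the best tree. This fraction is at least $2q$, and has order $\sqrt q\log(1/q)$ as $q\to0$. For binary features with unrestricted means, the loss per edge is at most an explicit constant, about $0.109$ bits. Both constants are the best that hold for every number of features. If features may take three or more values, each with probability at least $q$, the best fraction is asymptotic to $q\log_2(1/q)$.

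**Keywords:** Dependence trees, chi-squared statistic, mutual information, maximum spanning tree, worst-case approximation.

## 1 Introduction

A statistical pattern classifier needs the distribution $P$ of a feature vector $\mathbf X=[x_1,\ldots,x_N]^T$ within each class. For discrete features the full table of $P$ grows exponentially with $N$, so it is replaced by an approximation $P_a$ built from low-order marginals. The cost of this replacement is measured by

$$I(P,P_a)=\sum_{\mathbf X}P(\mathbf X)\log\frac{P(\mathbf X)}{P_a(\mathbf X)}. \tag{1}$$

This paper asks how much that cost can grow when a tree approximation is selected by the chi-squared statistic.

### 1.1 Approximation Techniques

Chow and Liu [3] showed that the best tree, $\tau^*$, is a maximum spanning tree (MST) when each pair of features is weighted by its mutual information $I^*$. Valiveti and Oommen [9] avoided the logarithms in $I^*$ by using the weights

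$$I_\chi(x_i,x_j)=\sum_{x_i,x_j}\frac{(\Pr(x_i,x_j)-\Pr(x_i)\Pr(x_j))^2}{\Pr(x_i)\Pr(x_j)}. \tag{2}$$

We write $\tau_\chi$ for any MST under these weights.

The main result of [9], its Theorem 2, concerns binary features whose pair tables all have the same marginals and a covariance $-\lambda\le0$, where only $\lambda$ depends on the pair. It states that $\tau_\chi$ is then optimal. Other distributions are treated there by a local monotonicity result and by simulation. (A journal version is [10]; our comparisons refer to the report.)

Two further lines of work bear on the question. First, correlations multiply along the paths of a binary tree model, so the generating tree is an MST for $I_\chi$; see [1]. For symmetric discrete tree models, [2, Lemma 6] identifies the Chow–Liu tree with a correlation-type spanning tree. These results assume a tree model.

Second, inequalities between divergences [7, 8] compare $I^*$ with $I_\chi$ for a single pair. When every feature value has probability at least $q$, they imply that $\tau_\chi$ retains a fraction of order $q\log(1/q)$ of the optimal weight. We know of no stronger earlier guarantee for arbitrary dependence.

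We improve Theorem 2 of [9] in two ways. Theorem 1 obtains its conclusion from a weaker hypothesis. Theorem 3, our main result, gives the exact worst-case fraction for binary features with means in a given range. That theorem allows arbitrary dependence when the range is $[q,1-q]$, and an arbitrary range when correlations are non-negative. Its proof reduces the problem for $N$ features to that of one feature choosing between two parents.

Section 2 collects the known facts that we use. Section 3 gives the new results, and Section 4 evaluates the bounds. Two longer calculations are in the Appendix.

## 2 Dependence Tree Approximation

Logarithms are natural, and $h$ is the binary entropy function. Features are non-constant, and values of probability zero are discarded. For a spanning tree $\tau$ on the features, let $W(\tau)=\sum_{e\in\tau}I^*(e)$. Let $P_\tau$ be the tree-type distribution that agrees with $P$ on each edge of $\tau$.

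**Theorem 0** (Chow and Liu [3])

With $H$ denoting entropy, $I(P,P_\tau)=\sum_iH(x_i)-H(P)-W(\tau)$.

Thus $W(\tau^*)-W(\tau_\chi)$ is exactly the increase in (1) caused by using $I_\chi$.

We use the standard *path criterion*: a spanning tree is an MST if and only if each non-tree edge weighs no more than every edge on the tree path between its ends. It has three consequences.

- Increasing transformations of the weights preserve MSTs.
- An edge that is strictly heaviest at some node lies in every MST.
- The MST edges of weight at least $t$ span each component of the graph of all edges of weight at least $t$.

Put $\psi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$. The function

$$g(z)=\frac{\psi(z)}{z^2}=\int_0^1\frac{1-\theta}{1+\theta z}\,d\theta$$

is positive, decreasing and at most $1$. For a pair of features let $Z=\Pr(x_i,x_j)/(\Pr(x_i)\Pr(x_j))-1$. Under the product of the marginals,

$$I^*=\mathbb E\,\psi(Z),\qquad I_\chi=\mathbb E Z^2. \tag{3}$$

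If every feature value has probability at least $q$, then $Z\le1/q-1$. Together with Jensen's inequality, this gives the known comparison (see [8])

$$g(1/q-1)\,I_\chi\le I^*\le\log(1+I_\chi)\le I_\chi. \tag{4}$$

Hence $W(\tau_\chi)\ge g(1/q-1)W(\tau^*)$, with $g(1/q-1)\sim q\log(1/q)$ as $q\to0$.

Bounding $I^*$ by functions of $I_\chi$ one edge at a time cannot improve this order. Two identical binary features have $I_\chi=1$, while their mutual information can be anywhere from $h(q)$ to $\log2$. To do better, we must use the fact that both trees span the same nodes.

## 3 The $\chi^2$ statistic

Features are binary until Theorem 5. A feature with mean $p$ has *tilt* $a=\frac12\log\frac{1-p}{p}$. Its standardized version $\xi$ equals $e^a$ when the feature is $1$, and $-e^{-a}$ when it is $0$.

Consider two features with tilts $a,b$, standardized versions $\xi,\eta$, and correlation $\rho$. Then $Z=\rho\xi\eta$ in (3), so $I_\chi=\rho^2$. Also $\mathbb E[\xi\mid\eta]=\rho\eta$, so correlations multiply along Markov chains.

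Complementing a feature negates its tilt and the correlation, and preserves $I^*$ and $I_\chi$. We therefore label each pair so that $\rho\ge0$. Put

$$S=|a+b|,\qquad D=|a-b|,\qquad A=\cosh S,\qquad B=\cosh D.$$

A pair with parameters $(a,b,\rho)$ exists exactly when $\rho\le e^{-D}$, and we then call the triple *admissible*. At $\rho=e^{-D}$, the events on which the two features equal $1$ are nested. Let $M(a,b,\rho)$ be the mutual information of the pair. It is continuous on the admissible set.

**Lemma 1**

$M(a,b,\rho)$ is a function $F(S,D,\rho)$ of $S$, $D$ and $\rho$. For admissible arguments with $\rho>0$:

(a) $F$ is strictly increasing in $\rho$ and in $D$, and strictly decreasing in $S$. The product $(A+B)F$ is increasing in $S$.

(b) If $S\ge S'$ and $D\le D'$, then $F(S,D,\rho)/F(S',D',\rho)$ is non-increasing in $\rho$.

**Proof:**

The product of the standard deviations is $1/(4\cosh a\cosh b)=1/(2(A+B))$. As in [9, Lemma 1], the derivative of $I^*$ with respect to the covariance is the logarithm of the odds ratio. That ratio is

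$$\frac{(1+\rho e^S)(1+\rho e^{-S})}{(1-\rho e^D)(1-\rho e^{-D})}.$$

Hence, for $\rho<e^{-D}$,

$$\frac{\partial M}{\partial\rho}=\frac1{2(A+B)}\log\frac{1+\rho^2+2\rho A}{1+\rho^2-2\rho B}=\frac1{A+B}\int_{-B}^{A}\frac{\rho\,dz}{1+\rho^2+2\rho z}. \tag{5}$$

This is the average over $[-B,A]$ of a positive, strictly decreasing function of $z$. Integrating from $\rho=0$ proves the first assertion and (a).

For (b), let $\gamma=2\rho/(1+\rho^2)$, which increases with $\rho$. The ratio of the two $\rho$-derivatives is a constant times

$$\int_{-B}^{A}\frac{dz}{1+\gamma z}\Big/\int_{-B'}^{A'}\frac{dz}{1+\gamma z}.$$

The logarithmic derivative in $\gamma$ of either integral is minus the mean of $z/(1+\gamma z)$ on its interval, with weight $1/(1+\gamma z)$. The averaged function increases with $z$, and $-B\ge-B'$, $A\ge A'$. So the mean for the numerator is at least that for the denominator, and the ratio of derivatives is non-increasing.

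The ratio in (b) is the average of this ratio over $(0,\rho)$ with the positive weight $\partial_\rho F(S',D',\cdot)$. It is therefore non-increasing too. □

For a pair with means $s,t$ and covariance $\mathrm{cov}\ge0$, define

$$I_+=\rho e^{D}=\frac{\mathrm{cov}}{\min\{s(1-t),(1-s)t\}},\qquad I_-=\rho e^{-S}=\frac{\mathrm{cov}}{\max\{st,(1-s)(1-t)\}}.$$

Neither weight requires a logarithm. The first is Lewontin's $|D'|$ [5].

**Theorem 1**

For binary features, a tree that is an MST for each of $I_\chi$, $I_+$ and $I_-$ is also an MST for $I^*$.

**Proof:**

By the path criterion, it suffices to show that $I^*(e)\ge I^*(f)$ whenever the pair $e$ weighs at least as much as the pair $f$ under all three weights. We may assume $\rho_f>0$. Put

$$\delta=\log(\rho_e/\rho_f)\ge0,\qquad S'=\max(S_e-\delta,0),\qquad D'=D_e+\delta.$$

The hypothesis gives $S_f\ge S'$ and $D_f\le D'$.

Take a pair with tilts $a,b=(S_e\pm D_e)/2$ and correlation $\rho_e$, and put $a',b'=(S'\pm D')/2$. Then

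$$|a-a'|+|b-b'|=\max(|S_e-S'|,|D_e-D'|)=\delta.$$

From the first feature generate one with tilt $a'$ and correlation $e^{-|a-a'|}$ with it. Independently, do the same for the second feature and $b'$. The new pair has correlation $\rho_ee^{-\delta}=\rho_f$. The data processing inequality and Lemma 1(a) give

$$I^*(e)\ge F(S',D',\rho_f)\ge I^*(f).\qquad\square$$

**Remark:**

Under the hypothesis of [9, Theorem 2], the three weights are fixed multiples of $\lambda^2$, $\lambda$ and $\lambda$. That theorem is thus a special case of Theorem 1.

The generating tree of any binary tree model also meets our hypothesis. Extending a path by an edge of correlation $e^{-\delta}$ multiplies $\rho$ by $e^{-\delta}$ and changes $S$ and $D$ by at most $\delta$, so no weight increases. With uniform marginals and edge correlations in $(0,1)$, all these inequalities are strict and survive small perturbations of $P$. Hence, for each $N$, Theorem 1 covers a set of distributions with non-empty interior.

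We turn to distributions for which the two trees may differ. The next two lemmas construct a quantity that can be compared between them. Fix $c\ge0$. For $0\le u\le c$ and $0<\rho\le1$, define

$$b(u,\rho)=\min\Big\{c,\ \operatorname{arsinh}\frac{\sinh u}{\rho}\Big\},\qquad L(u,\rho)=M(u,b(u,\rho),\rho),$$

and put $L(u,0)=0$. Clearly $u\le b(u,\rho)\le c$. Since $\sinh(u+\ell)>e^\ell\sinh u$ for $\ell>0$, the triple $(u,b(u,\rho),\rho)$ is admissible, with strict inequality when $\rho<1$.

**Lemma 2**

(a) $M(a,b,\rho)\ge L(|a|,\rho)$ for every admissible triple with $|a|,|b|\le c$.

(b) For $0\le u\le v\le c$, both $L(u,\rho)$ and $L(u,\rho)-L(v,\rho)$ are non-decreasing in $\rho$.

**Proof:**

Let $f_a(z)=\mathbb E\,\psi(z\xi)$, where $\xi$ is standardized with tilt $a$. Then $f_a(0)=f_a'(0)=0$ and $f_a(-z)=f_{-a}(z)$. On $(-e^{-a},e^a)$,

$$f_a''(z)=\frac1{1+2z\sinh a-z^2}=\frac1{\cosh^2a-(z-\sinh a)^2}. \tag{6}$$

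By (3),

$$M(a,b,\rho)=\frac{z'f_a(z)+zf_a(-z')}{z+z'},\qquad z=\rho e^b,\quad z'=\rho e^{-b}. \tag{7}$$

Differentiating (7) and integrating by parts gives

$$\frac{\partial M}{\partial b}=\frac{2\rho^2}{(z+z')^2}\int_{-z'}^{z}(t-\mu)f_a''(t)\,dt,\qquad \mu=\frac{z-z'}2=\rho\sinh b.$$

Pair the points $\mu+s$ and $\mu-s$ in the integral. By (6), $\partial M/\partial b$ has the sign of $\rho\sinh b-\sinh a$. Thus $b(u,\rho)$ minimizes $M(u,b,\rho)$ over admissible $b\le c$. Negating both tilts when $a<0$ proves (a).

The function $L(u,\cdot)$ is continuous on $[0,1]$, and is smooth on $(0,1)$ except at one point at most. On each piece, either $b(u,\rho)$ is constant or $\partial M/\partial b=0$. Hence $\partial L/\partial\rho$ equals (5) evaluated at $(u,b(u,\rho),\rho)$. This value is positive and continuous in $u$. To prove (b), we show that it is non-increasing in $u$.

If $\sinh u\ge\rho\sinh c$, then $S=c+u$ and $D=c-u$. The claim follows from the integral in (5).

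If $\sinh u\le\rho\sinh c$, then $b=b(u,\rho)$ satisfies $\rho\sinh b=\sinh u$. The fraction inside the logarithm in (5) becomes $(1+w)^2/(1-w)^2$, where

$$w=\frac{\rho\cosh b}{\cosh u}=\Big(1-\frac{1-\rho^2}{\cosh^2u}\Big)^{1/2}.$$

Therefore

$$\frac{\partial L}{\partial\rho}=\frac{\rho}{1-\rho^2}\cdot\frac{(1-w^2)\operatorname{artanh}w}{w}=\frac{\rho}{1-\rho^2}\Big(1-\sum_{k\ge1}\frac{2w^{2k}}{4k^2-1}\Big).$$

This decreases in $w$, and $w$ increases in $u$. □

The last scalar monotonicity also appears, for a different purpose, in [4, Lemma 7.1]. The next proof uses the decomposition by thresholds familiar from the analysis of greedy spanning trees.

**Lemma 3**

Assign a number $u_i\in[0,c]$ to each feature, and let $\rho_{ij}=\sqrt{I_\chi(x_i,x_j)}$. For every spanning tree $\tau$,

$$\sum_{ij\in\tau}L(\max(u_i,u_j),\rho_{ij})\le\sum_{ij\in\tau_\chi}L(\min(u_i,u_j),\rho_{ij}).$$

**Proof:**

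Let $t_1<\cdots<t_m$ be the positive values of $\rho_{ij}$, and let $t_0=0$. Put $\phi_k(i)=L(u_i,t_k)-L(u_i,t_{k-1})$. By Lemma 2(b), $\phi_k(i)\ge\phi_k(j)\ge0$ whenever $u_i\le u_j$. The two sides of the claim are therefore

$$\sum_k\ \sum_{ij\in\tau,\ \rho_{ij}\ge t_k}\min(\phi_k(i),\phi_k(j))\quad\text{and}\quad\sum_k\ \sum_{ij\in\tau_\chi,\ \rho_{ij}\ge t_k}\max(\phi_k(i),\phi_k(j)).$$

Fix $k$, a component $C$ of the graph of edges with $\rho_{ij}\ge t_k$, and a node $o\in C$. Within $C$, the relevant edges of $\tau$ form a forest, and those of $\tau_\chi$ form a spanning tree. Root the tree at $o$, and root the forest with $o$ among its roots.

Compare each edge's term with the value of $\phi_k$ at its child end. The forest contributes at most $\sum_{i\in C\setminus\{o\}}\phi_k(i)$, and the tree contributes at least this amount. Summing over $C$ and $k$ completes the proof. □

For $0<p\le r\le1-p$, let $\mathcal B(p,r)$ be the class of binary distributions, on any number of features, in which each pair can be labelled to have non-negative correlation and both means in $[p,r]$. There are two main examples.

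1. $\mathcal B(q,1-q)$ consists of **all** binary distributions with means in $[q,1-q]$.
2. $\mathcal B(p,r)$ contains all non-negatively correlated distributions with means in $[p,r]$. The condition $r\le1-p$ loses nothing, since all features can be complemented together.

From now on, $c$ and $c_0$ are the tilts of $p$ and $r$, so that $|c_0|\le c$. A *fork* is a tuple $(a,b,b',\rho)$ with $a,b,b'\in[c_0,c]$ such that $(a,b,\rho)$ and $(a,b',\rho)$ are admissible. It describes a feature with two candidate parents that $I_\chi$ ranks equally.

**Theorem 2**

For $\alpha,\beta\ge0$, the following are equivalent.

(i) $W(\tau_\chi)\ge\alpha W(\tau^*)-\beta(N-1)$ for every distribution in $\mathcal B(p,r)$ and every choice of $\tau_\chi$.

(ii) $M(a,b,\rho)\ge\alpha M(a,b',\rho)-\beta$ for every fork.

(iii) The inequality in (ii) holds for every fork with $b\ge b'$.

**Proof:**

Clearly (ii) implies (iii).

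*(iii) implies (i).* Let $u_i$ be the absolute tilt of $x_i$. Represent an edge $ij$ by a triple $(a,b',\rho)$ with $a,b'\in[c_0,c]$ and $|a|\ge|b'|$. If $a<0$, negate both tilts; they remain in $[a,-a]\subseteq[c_0,c]$. Thus $a=\max(u_i,u_j)$.

For $\rho>0$, the tuple $(a,b(a,\rho),b',\rho)$ is a fork with $b(a,\rho)\ge b'$. By (iii),

$$\alpha I^*(x_i,x_j)-\beta\le L(\max(u_i,u_j),\rho_{ij}).$$

This also holds when $\rho=0$. Sum over $\tau^*$, and apply Lemma 3 and then Lemma 2(a):

$$\alpha W(\tau^*)-\beta(N-1)\le\sum_{ij\in\tau_\chi}L(\min(u_i,u_j),\rho_{ij})\le W(\tau_\chi).$$

*(i) implies (ii).* The case $\rho=0$ is trivial. The case $\rho=1$ forces $a=b=b'$ and follows by continuity. So fix a fork with $0<\rho<1$.

Take nested features $y,y'$ with tilts $b,b'$ and standardized versions $\eta,\eta'$. Their correlation is $\gamma=e^{-|b-b'|}$, and $\gamma\ge\rho^2$ by admissibility. Set

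$$T=\frac{\rho(\eta+\eta')}{1+\gamma},\qquad\text{so that}\qquad\mathbb E[T\mid y]=\rho\eta,\quad\mathbb E[T\mid y']=\rho\eta'.$$

The maximum of $T$ occurs on $\{y=y'=1\}$, which equals $\{y=1\}$ or $\{y'=1\}$. The maximum is thus $\rho e^b$ or $\rho e^{b'}$, and is at most $e^a$. In the same way, $T\ge-e^{-a}$.

We can therefore draw $\xi_1,\ldots,\xi_n\in\{e^a,-e^{-a}\}$ independently given $(y,y')$, each with conditional mean $T$. They define features $x_1,\ldots,x_n$ of tilt $a$. Each has correlation $\rho$ with both $y$ and $y'$. Any two of them have correlation

$$\mathbb ET^2=\frac{2\rho^2}{1+\gamma}\le\frac{2\rho^2}{1+\rho^2}<\rho.$$

Let $y''$ equal $y'$ with probability $\theta<1$, and an independent copy of $y'$ otherwise. The distribution of $(x_1,\ldots,x_n,y,y'')$ lies in $\mathcal B(p,r)$. The strictly heaviest $I_\chi$ edge at each $x_i$ goes to $y$, so $W(\tau_\chi)\le nM(a,b,\rho)+\log2$. The star centred at $y''$ shows that $W(\tau^*)\ge nM(a,b',\theta\rho)$. Apply (i), divide by $n$, and let $n\to\infty$ and then $\theta\to1$. □

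We now solve the problem for forks. For $p\le s\le1-p$, define

$$R(p,s)=\frac{h(p)-p\,h\big((1-p)(1-\rho)\big)-(1-p)\,h\big(p(1-\rho)\big)}{h(p)-s\,h(p/s)},\qquad\rho=\sqrt{\frac{p(1-s)}{s(1-p)}}. \tag{8}$$

**Theorem 3** (Main theorem)

Let $\mathcal E(p,r)=\min_{p\le s\le r}R(p,s)$. For every distribution in $\mathcal B(p,r)$ and every choice of $\tau_\chi$,

$$W(\tau_\chi)\ge\mathcal E(p,r)\,W(\tau^*).$$

No larger constant holds for all $N$. Moreover, $\mathcal E(p,r)=1$ if and only if $p=r$.

**Proof:**

If $s$ has tilt $c-\ell$, then $\rho=e^{-\ell}$ in (8). The numerator is the mutual information of two features of mean $p$ with this correlation. The denominator is that of nested features with means $p$ and $s$. Hence

$$R(p,s)=\frac{F(2c,0,e^{-\ell})}{F(2c-\ell,\ell,e^{-\ell})},\qquad0\le\ell\le c-c_0. \tag{9}$$

This equals $1$ at $\ell=0$, and is less than $1$ for $\ell>0$ by Lemma 1(a). That proves the last assertion.

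Write $\mathcal E=\mathcal E(p,r)\le1$. The fork $(c,c,c-\ell,e^{-\ell})$ attains the ratio (9), so Theorem 2 excludes every constant larger than $\mathcal E$. By the same theorem, it remains to prove

$$M(a,b,\rho)\ge\mathcal E\,M(a,b',\rho) \tag{10}$$

for forks with $b\ge b'$ and $\rho>0$.

Suppose first that $a=c$. Let $\ell=\min(\log(1/\rho),c-c_0)$, so that $c-b'\le\ell$ and $\rho\le e^{-\ell}$. Parts (a) and (b) of Lemma 1 give, in turn,

$$\frac{M(c,b,\rho)}{M(c,b',\rho)}\ge\frac{F(2c,0,\rho)}{F(2c-\ell,\ell,\rho)}\ge\frac{F(2c,0,e^{-\ell})}{F(2c-\ell,\ell,e^{-\ell})}\ge\mathcal E.$$

For general $a$, put $z=\rho e^a$, $t_1=\rho e^{-a}$ and $t_0=ze^{-2c}\le t_1$. Define

$$G_b(t)=\frac{f_b(z)}z+\frac{f_{-b}(t)}t.$$

By (7) with the two features exchanged, $M(a,b,\rho)=\frac{zt_1}{z+t_1}G_b(t_1)$, and likewise for $b'$. So (10) says that $G_b(t_1)\ge\mathcal EG_{b'}(t_1)$.

By the triangle inequality, $(c,b,b',\rho e^{a-c})$ is also a fork. It has the same $z$, with $t_0$ in place of $t_1$. The first case therefore gives $G_b(t_0)\ge\mathcal EG_{b'}(t_0)$.

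Admissibility gives $t_1\le e^{-b}$. For $0<t<t_1$, equation (6) yields

$$G_b'(t)=\frac1{t^2}\int_0^t\frac{s\,ds}{1-2s\sinh b-s^2}\ge G_{b'}'(t)\ge0.$$

Since $\mathcal E\le1$, the function $G_b-\mathcal EG_{b'}$ is non-decreasing on $[t_0,t_1]$. This proves (10). □

Write $\mathcal E(q)=\mathcal E(q,1-q)$ for the constant under arbitrary dependence. The following estimates are proved in the Appendix.

**Corollary 1**

For $0<q\le1/2$ we have $\mathcal E(q)\ge2q$. As $q\to1/2$, $\mathcal E(q)=2q+O((1-2q)^2)$. As $q\to0$,

$$\mathcal E(q)\sim\kappa\sqrt q\,\log\frac1q,\qquad\kappa=\min_{z>0}\frac z{2\log(1+z^2)}\approx0.621.$$

In particular, every binary distribution with $W(\tau^*)>0$ satisfies

$$\frac{W(\tau^*)-W(\tau_\chi)}{W(\tau^*)}\le\max_i\big|2\Pr(x_i=1)-1\big|,$$

and the right side cannot be multiplied by any constant smaller than $1$. The left side is the relative error measured experimentally in [9].

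Theorem 2 also gives a sharp additive bound that needs no condition on the means. Here the fork problem compares entropy with the Gini index, as in the choice of splits for decision trees [6].

**Theorem 4**

Let $\Delta=\max_{0\le s\le1}[h(s)-4s(1-s)\log2]$, which is about $0.0756$ nats or $0.109$ bits. For every distribution $P$ of $N$ binary features,

$$I(P,P_{\tau_\chi})\le I(P,P_{\tau^*})+(N-1)\Delta.$$

No smaller constant holds for all $N$.

**Proof:**

Every binary distribution lies in some $\mathcal B(q,1-q)$. By Theorem 0 and Theorem 2 with $\alpha=1$, it suffices to show that the largest value of $M(a,b',\rho)-M(a,b,\rho)$ over all forks is $\Delta$.

Let $x$ have mean $m$ and correlation $\rho$ with $y$, and put $\pi=\Pr(x=1\mid y)$. Then

$$I^*(x,y)=h(m)-\mathbb E\,h(\pi),\qquad\mathbb E\,\pi(1-\pi)=m(1-m)(1-\rho^2).$$

We use the known inequality $h(s)\ge4s(1-s)\log2$ for $0\le s\le1$ [11]. With the definition of $\Delta$, it confines $I^*(x,y)$ to an interval of length $\Delta$ that depends only on $m$ and $\rho$. This proves the upper bound.

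Let $s\in(0,1/2)$ attain $\Delta$, and take $m=2s(1-s)\in(s,1/2)$. Choose one parent with $\pi\in\{s,1-s\}$ and another with $\pi\in\{0,1/2\}$, in each case with $\mathbb E\pi=m$. Both have $\mathbb E\,\pi(1-\pi)=s(1-s)$, so they form a fork. Their values of $\mathbb E\,h(\pi)$ are $h(s)$ and $4s(1-s)\log2$, which differ by $\Delta$. □

The order $\sqrt q\log(1/q)$ is special to binary features. Consider all distributions, for all $N$, whose features take at most $k$ values, each with probability at least $q$. Let $\mathcal E_k(q)$ be the largest constant for which $W(\tau_\chi)\ge\mathcal E_k(q)W(\tau^*)$ always holds.

**Theorem 5**

As $q\to0$, $\mathcal E_k(q)\sim q\log_2(1/q)$, uniformly in $k\ge3$.

The proof is in the Appendix.

**Remark:**

Theorem 1 of [9] shows that, apart from degenerate cases, an infinitesimal transfer of mass between two cells of a binary table moves $I^*$ and $I_\chi$ in the same direction. Its authors conjectured the same for larger alphabets. The table

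$$\frac1{13}\begin{pmatrix}1+\varepsilon&2-\varepsilon\\2&1\\1&6\end{pmatrix}$$

is a counterexample. At $\varepsilon=0$,

$$\frac{dI^*}{d\varepsilon}=\frac1{13}\log\frac98>0,\qquad\frac{dI_\chi}{d\varepsilon}=\frac16-\frac4{27}-\frac{19}{168}+\frac{143}{1701}=-\frac{143}{13608}<0.$$

## 4 Numerical Results

Table 1 gives rounded evaluations of the formulas above. No proof depends on them.

| $q$ | Bound $g(1/q-1)$ from (4) | Bound $2q$ | Exact worst case $\mathcal E(q)$ |
|---|---|---|---|
| 0.50 | 0.39 | 1.00 | 1.00 |
| 0.40 | 0.35 | 0.80 | 0.81 |
| 0.30 | 0.31 | 0.60 | 0.66 |
| 0.20 | 0.25 | 0.40 | 0.55 |
| 0.10 | 0.17 | 0.20 | 0.45 |
| 0.01 | 0.04 | 0.02 | 0.25 |

Table 1: Guaranteed fraction of $W(\tau^*)$ retained by $\tau_\chi$, for binary features with means in $[q,1-q]$.

The simulations in [9] found average relative errors below $0.5\%$ for random binary tables. The worst case is much larger, even for moderately unbalanced features.

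Our bounds also apply to the empirical distribution of any sample, once constant features are removed. In that case $W(\tau^*)-W(\tau_\chi)$ is the log-likelihood lost per observation.

## 5 Conclusion

For binary features, the chi-squared tree is optimal whenever it is also an MST for two other logarithm-free weights. This includes the class of Valiveti and Oommen. For general binary distributions, its worst case over all $N$ reduces to one feature with two candidate parents. The reduction gives the exact multiplicative constant for each class $\mathcal B(p,r)$, and the exact additive constant without any condition on the means.

Two questions remain. We have not found the best constants for a fixed $N$. For three or more values per feature, we have determined the worst case only asymptotically as $q\to0$.

## Appendix

**Proof of Corollary 1**

*The endpoint $s=1-q$.* Let $m=q/(1-q)=e^{-2c}$. By (3), the numerator and denominator of (9) at $\ell=2c$, divided by $(1-q)^2$, are

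$$\begin{aligned}U&=m^2\psi(1)+2m\psi(-m)+\psi(m^2)\\&=2m^2\log2+2m(1-m)\log(1-m)+(1+m^2)\log(1+m^2),\\V&=m^2\psi(-1)+2m\psi(m)+\psi(-m^2)\\&=(1+m)^2\log(1+m)+(1-m^2)\log(1-m).\end{aligned}$$

Since $2q=2m/(1+m)$, the terms in $\log(1-m)$ cancel from $K(m)=U-2qV$, leaving

$$K(m)=(1+m^2)\log\frac{1+m^2}{1+m}+2m^2\log\frac2{1+m}+(1-m)^2\log(1+m).$$

In the first term use $t\log t\ge t-1+(t-1)^2/2$, valid for $0<t\le1$. In the other two use $\log t\ge2(t-1)/(t+1)$, valid for $t\ge1$. The result is

$$K(m)\ge m^2(1-m)^2\Big[\frac1{2+2m}+\frac1{3+m}-\frac1{2+m}\Big].$$

The bracket is at least $\frac14+\frac14-\frac12=0$, so $R(q,1-q)\ge2q$.

Also, $K$ is smooth at $1$ with $K(1)=K'(1)=0$, and $V\to4\log2$ as $m\to1$. Hence $R(q,1-q)=2q+O((1-2q)^2)$.

*Other values of $s$.* Let $0\le\ell\le2c$ and $\rho=e^{-\ell}$. Let $q'\in[q,1/2]$ have tilt $\ell/2$. The endpoint case for $q'$ says that $F(\ell,0,\rho)\ge2q'F(0,\ell,\rho)$.

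We have $1+\cosh2c=1/(2q(1-q))$ and $1+\cosh\ell=1/(2q'(1-q'))$. Lemma 1(a) then gives

$$F(2c,0,\rho)\ge\frac{q(1-q)}{q'(1-q')}F(\ell,0,\rho)\ge2q\,F(0,\ell,\rho)\ge2q\,F(2c-\ell,\ell,\rho).$$

So $2q\le\mathcal E(q)\le R(q,1-q)$, which proves the first two assertions.

*The limit $q\to0$.* Put $\Lambda=\log(1/q)$, so that $c\sim\Lambda/2$ and $e^c\sim q^{-1/2}$. Parametrize (9) by $z=e^{c-\ell}\in[e^{-c},e^c]$.

With $b=\log z$, the denominator of (9) is $qf_b(z)+(1-q)f_b(-ze^{-2c})$. Here $f_b(z)=\log(1+z^2)$. Since $0\le f_b(t)\le t^2$ and $t/\log(1+t)$ is increasing, the second term lies between $0$ and

$$qz^2e^{-2c}\le q\log(1+z^2)/\Lambda.$$

The denominator is therefore $(1+o(1))\,q\log(1+z^2)$, uniformly in $z$.

By (3), the numerator is $q^2\psi(ze^c)$ plus three non-negative terms whose sum is at most $2qz^2e^{-2c}$. For fixed $z$ it is asymptotic to $q^{3/2}z\Lambda/2$. Choosing the $z$ that attains $\kappa$ gives $\mathcal E(q)\le(\kappa+o(1))\sqrt q\,\Lambda$.

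For the lower bound there are two ranges.

- If $z\ge\Lambda^{-2}$, use $\psi(t)\ge t(\log t-1)$. The numerator is at least $(1-o(1))q^{3/2}z\Lambda/2$ uniformly, so (9) is at least $(\kappa-o(1))\sqrt q\,\Lambda$.
- If $z<\Lambda^{-2}$, use $\log(1+z^2)\le z^2$ and $\psi(ze^c)\ge\psi(1)ze^c$, which holds by convexity since $ze^c\ge1$. Then (9) is at least $(\psi(1)-o(1))\sqrt q\,\Lambda^2$, which is larger still. □

**Proof of Theorem 5**

*Lower bound.* Consider a pair with $I_\chi=t$. Each cell has product probability at least $q^2$, so $Z\le\min(\sqrt t,1)/q$ in (3). Hence $I^*\ge t\,g(\min(\sqrt t,1)/q)$. We claim that, uniformly in $t$,

$$I^*\ge\alpha_q\log(1+t),\qquad\alpha_q=(1-o(1))\,q\log_2(1/q).$$

Since $g(z)\sim(\log z)/z$ as $z\to\infty$, this follows in three ranges.

- For $t\ge1$, use $\log(1+t)\le t\log2$.
- For $1/4\le t\le1$, we have $t\,g(\sqrt t/q)\sim\sqrt t\,q\log(1/q)$ uniformly. Also $\log(1+t)\le\sqrt t\log2$, because $\log(1+s^2)$ is convex on $[0,1]$.
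- For $t\le1/4$, use $\log(1+t)\le t$, $g(1/(2q))\sim2q\log(1/q)$ and $2>1/\log2$.

The tree $\tau_\chi$ is also an MST for $\log(1+I_\chi)$. With (4), this gives

$$W(\tau_\chi)\ge\alpha_q\sum_{e\in\tau_\chi}\log(1+I_\chi(e))\ge\alpha_q\sum_{e\in\tau^*}\log(1+I_\chi(e))\ge\alpha_qW(\tau^*).$$

*Upper bound.* Fix $q\le1/3$ and $\theta\in(0,1)$. Index the features by the cells of an $n\times n$ array, and take two independent stationary binary Markov chains. The chain $(y_v)$ runs in row-major order and has mean $q$. The chain $(z_v)$ runs in column-major order and has mean $1/2$. In both, consecutive terms have correlation $\theta$.

Set $x_v=2$ if $y_v=1$, and $x_v=z_v$ otherwise. Each of the three values has probability at least $q$.

For a pair of cells, $I_\chi$ and $I^*$ are uniformly continuous functions of the two chain correlations $(\rho_y,\rho_z)\in[0,1]^2$. On the axes they are as follows.

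- If $\rho_z=0$, then $I_\chi=\rho_y^2$ and $I^*\le h(q)$.
- If $\rho_y=0$, then $I_\chi=(1-q)^2\rho_z^2$ and $I^*=(1-q)^2M(0,0,\rho_z)$.

Distinct cells whose coordinates differ by $(i,j)$ are at distances $|ni+j|$ and $|nj+i|$ in the two orders. One of these is at least $n-1$, so $\min(\rho_y,\rho_z)\le\theta^{n-1}$.

As $n\to\infty$, row-major neighbours therefore have $I_\chi=\theta^2+o(1)$. All other pairs have $I_\chi\le\max(\theta^4,(1-q)^2\theta^2)+o(1)$, uniformly. For large $n$, then, $\tau_\chi$ is the row-major path. Comparing it with the column-major path and letting $n\to\infty$ gives

$$\mathcal E_k(q)\le\frac{h(q)}{(1-q)^2M(0,0,\theta)}.$$

As $\theta\to1$, the right side tends to $h(q)/((1-q)^2\log2)$, which is asymptotic to $q\log_2(1/q)$ as $q\to0$. □
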